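# On the expressibility problem for SPARQL filter fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Van den Bussche and Picalausa classified the fragments of SPARQL obtained by restricting filter conditions, and found two maximal fragments with decidable satisfiability. We determine which queries these fragments can express. Our setting is their SPARQL 1.0 algebra with projection, under set semantics, on finite graphs.

The main result says that a query can be written without negated bound-constraints exactly when it is first-order definable from the permitted comparisons and meets two conditions on *witnesses*. A witness is an assignment that satisfies, all at once, those members of a finite stock of atomic conditions that can be satisfied separately in the graph. The proof shows that the decidable fragment with equalities has the power of the full language on all graphs without a triple of the form $(a,a,a)$.

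The two maximal fragments turn out to be quite different. Expressibility in the one with equalities is $\Pi^0_1$-complete, and an equivalent pattern, if there is one, can be computed in exponential time. Expressibility in the one with nonequalities is $\Sigma^0_2$-complete, and the size of an equivalent pattern has no computable bound. We also show that the 64 filter fragments have exactly 18 distinct expressive powers.

## 1 Introduction

SPARQL is the query language for RDF graphs. In the algebra of Pérez, Arenas and Gutierrez [PAG09], its patterns are built from triple patterns using AND, UNION, OPT and FILTER. With projection, the language has the power of the relational algebra [AG08], so its satisfiability problem is undecidable.

Zhang, Van den Bussche and Picalausa [ZVdBP16] traced this undecidability to the filter conditions. They distinguish six kinds of constraints, giving 64 fragments. They prove that satisfiability is decidable precisely for the subfragments of

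$$\mathrm{SPARQL}(\mathrm{bound},=,\neq_c)\qquad\text{and}\qquad \mathrm{SPARQL}(\mathrm{bound},\neq,\neq_c).$$

Their undecidability proofs emulate set difference. Their decidability proofs exhibit a canonical graph on which a satisfiable pattern must have an answer.

The question of this paper is what one gives up by staying inside a decidable fragment. One might expect to lose negation altogether. Consider, however, the pattern

$$\mathrm{SELECT}_{\mathrm{var}(P_1)}\Bigl(\bigl(P_1\ \mathrm{OPT}\ (P_2\ \mathrm{AND}\ (?u,?v,?w))\bigr)\ \mathrm{AND}\ (?v,?u,?w)\Bigr),$$

where $?u,?v,?w$ are fresh. It introduces no filter. Yet it computes the difference of $P_1$ and $P_2$ on every graph that contains no triple $(a,b,c)$ together with $(b,a,c)$. So negation fails only on rather special graphs.

Our main result shows that a suitable generalization of the canonical graphs is the *only* obstacle. For patterns with projection, under set semantics, we characterize exactly the first-order queries expressible in each fragment without negated bound-constraints. One case is especially simple. A first-order sentence without constants is expressible in $\mathrm{SPARQL}(\mathrm{bound},=,\neq_c)$ if and only if it is false on all nonempty graphs, or true on all graphs containing a triple of the form $(a,a,a)$.

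The characterization lets us classify the problem of deciding whether a pattern can be rewritten into a fragment. For the maximal decidable fragment with equalities this problem is $\Pi^0_1$-complete, and rewriting costs at most an exponential. For the one with nonequalities it is $\Sigma^0_2$-complete, and the cost has no computable bound. Even the removal of equality filters from a pattern that has a filter-free equivalent can cause a non-recursive blowup. Finally, we determine all inclusions between the 64 fragments.

The closest earlier work compares SPARQL operators with each other. Zhang and Van den Bussche [ZVdB14] study which operators are primitive, and Kontchakov and Kostylev [KK16] study the mutual expressibility of the non-monotone ones. Zhang et al. [Z+20] compare operator fragments of ASK queries. Arenas and Ugarte [AU17] relate a semantic property, weak monotonicity, to OPT-free patterns, using interpolation over possibly infinite graphs. We know of no earlier semantic characterization of the filter fragments considered here.

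Two ideas in our construction are borrowed. Making a matched OPT fail through a later conflict on its variables is the device of [ZVdBP16, Section 4]; a related one appears in [KK19]. Replacing falsity by a formula that is not always false follows Friedman's translation [Fri78]. The outcome is reminiscent of Post's result that conjunction and implication generate exactly the Boolean functions that are true on the all-true input [Pos41].

Section 2 fixes the language. Section 3 states and proves the characterization. Section 4 treats the decision problem, and Section 5 compares the fragments. Section 6 discusses other filter conditions, and Section 7 concludes.

## 2 Patterns, fragments and queries

We use the definitions of [ZVdBP16], including the SELECT operator from Section 7.1 of that paper.

### 2.1 Graphs and patterns

Fix pairwise disjoint, countably infinite sets $I$, $B$, $L$ and $V$ of IRIs, blank nodes, literals and variables. Put $U=I\cup B\cup L$. The *constants* are the elements of $I\cup L$.

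A *graph* is a finite subset of $(I\cup B)\times I\times U$. No pattern has an answer on the empty graph, so **all graphs are assumed nonempty**. We write $\mathrm{adom}(G)$ for the set of terms occurring in $G$, in any position. For a finite set $A$ of IRIs, $A^3$ is the graph of all triples over $A$.

A *triple pattern* is an element of $(I\cup L\cup V)\times(I\cup V)\times(I\cup L\cup V)$. There are six kinds of *constraints*:

$$\mathrm{bound}(?x),\quad \neg\mathrm{bound}(?x),\quad ?x={?y},\quad ?x\neq{?y},\quad ?x=c,\quad ?x\neq c.$$

Here $c$ is a constant, and the variables of a nonequality are distinct. The kinds are denoted by $\mathrm{bound}$, $\neg\mathrm{bound}$, $=$, $\neq$, $=_c$ and $\neq_c$. Constraints of the last four kinds are called *comparisons*. *Patterns* are built from triple patterns using UNION, AND, OPT, FILTER with a constraint, and $\mathrm{SELECT}_S$ with a finite set $S$ of variables. The size of a pattern is its number of symbols.

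A *mapping* is a function $\mu$ from a finite set $\mathrm{dom}(\mu)\subseteq V$ to $U$. It satisfies $\mathrm{bound}(?x)$ if $?x\in\mathrm{dom}(\mu)$, and $\neg\mathrm{bound}(?x)$ otherwise. It satisfies a comparison, or a triple pattern in $G$, if it is defined on the variables involved and substitution yields a true comparison, or a triple of $G$. Two mappings are *compatible* if they agree on their common variables. The set $[\![P]\!]_G$ of answers is defined as follows.

- A triple pattern $t$ returns the mappings with domain $\mathrm{var}(t)$ that satisfy it.
- $P_1\ \mathrm{UNION}\ P_2$ returns the answers of both operands.
- $P_1\ \mathrm{AND}\ P_2$ returns the unions of compatible answers of $P_1$ and $P_2$.
- $P_1\ \mathrm{OPT}\ P_2$ returns these unions, and also the answers of $P_1$ compatible with no answer of $P_2$.
- $P\ \mathrm{FILTER}\ \gamma$ returns the answers of $P$ that satisfy $\gamma$.
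- $\mathrm{SELECT}_S\,P$ returns $\mu|_{S\cap\mathrm{dom}(\mu)}$ for each answer $\mu$ of $P$.

Nested SELECT is only a convenience. After renaming the hidden variables, one outermost SELECT suffices [ZVdBP16, Section 7.1].

We use three filter-free abbreviations.

- $\mathit{True}$ is $\mathrm{SELECT}_\emptyset(?u,?v,?w)$. It returns just the empty mapping, and serves as the empty AND.
- $\mathit{False}$ is $(\ell,?u,?v)$ for a literal $\ell$. It returns nothing, and serves as the empty UNION.
- $\mathit{All}_Y$ is the AND, over $?y\in Y$, of the patterns
$$\mathrm{SELECT}_{\{?y\}}\bigl((?y,?u,?v)\ \mathrm{UNION}\ (?u,?y,?v)\ \mathrm{UNION}\ (?u,?v,?y)\bigr),$$
with $?u,?v$ fresh. It returns all mappings $Y\to\mathrm{adom}(G)$.

### 2.2 Fragments and queries

For a set $E$ of kinds, $\mathrm{SPARQL}(E)$ consists of the patterns whose constraints have kinds in $E$.

A *query* $Q$ has a finite set $X$ of output variables. It assigns to each graph $G$ a set $Q(G)$ of mappings from subsets of $X$ to $\mathrm{adom}(G)$. A pattern $P$ *expresses* $Q$ if $[\![P]\!]_G=Q(G)$ for all $G$. If $X=\emptyset$, the query is *Boolean*, and it is *true* on $G$ when $Q(G)$ is nonempty.

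The two lemmas of this section are routine and are proved in the Appendix.

**Lemma 1.** *Every $\mathrm{SPARQL}(E)$ pattern can be effectively rewritten into an equivalent $\mathrm{SPARQL}(E\setminus\{\mathrm{bound}\})$ pattern.*

From now on, $F$ denotes a subset of $\{=,\neq,=_c,\neq_c\}$, and we study $\mathrm{SPARQL}(\mathrm{bound},F)$. Let $F^\pm$ consist of the kinds in $F$, their negations, $\mathrm{bound}$ and $\neg\mathrm{bound}$. For the two maximal decidable fragments, $\mathrm{SPARQL}(F^\pm)$ is the full language.

An *atom* is a triple pattern or a comparison of a kind in $F$. For an atom $\alpha$, let $[\alpha]$ be $\alpha$ itself if it is a triple pattern, and $\mathit{All}_{\mathrm{var}(\alpha)}\ \mathrm{FILTER}\ \alpha$ otherwise.

The logic $\mathrm{FO}(F)$ is the closure of the atoms under $\wedge,\vee,\neg,\exists$, with quantifiers ranging over $\mathrm{adom}(G)$. Equality is available only as far as $F$ provides it. We write *true* for $\exists ?u\,\exists ?v\,\exists ?w\,(?u,?v,?w)$ and *false* for its negation.

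A query is *$\mathrm{FO}(F)$-definable* if for each $S\subseteq X$ there is a formula $\varphi_S$, with free variables in $S$, such that a mapping $S\to\mathrm{adom}(G)$ belongs to $Q(G)$ exactly when it satisfies $\varphi_S$ in $G$. We need the following form of the known correspondence with first-order logic [AG08].

**Lemma 2.** *The fragments $\mathrm{SPARQL}(\neg\mathrm{bound},F)$ and $\mathrm{SPARQL}(F^\pm)$ both express exactly the $\mathrm{FO}(F)$-definable queries, and the translations are effective. From a pattern of size $n$, defining formulas with no new constants and with negation depth $O(n)$ can be computed in time $2^{O(n^2)}$.*

## 3 Expressibility: a characterization

### 3.1 Witnesses

A *frame* $(C,W)$ consists of a finite set $C$ of constants and a finite set $W$ of at least three variables. Let $\mathrm{At}(C,W)$ be the finite set of atoms with constants in $C$ and variables in $W$. Relative to $F$ and a frame, we make the following definitions.

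- An *assignment* in $G$ is a mapping $W\to\mathrm{adom}(G)$.
- The *profile* $\tau(G)$ is the set of atoms in $\mathrm{At}(C,W)$ satisfied by some assignment in $G$.
- A *witness* in $G$ is an assignment that satisfies all of $\tau(G)$.
- $G$ is *flat* if every assignment in $G$ is a witness.

Note that $G\subseteq H$ implies $\tau(G)\subseteq\tau(H)$.

**Example 3.** Let $C=\emptyset$. For $F=\{=,\neq_c\}$, every equality belongs to every profile. The witnesses in $G$ are therefore the constant assignments whose value $a$ satisfies $(a,a,a)\in G$.

For $F=\{\neq,\neq_c\}$, suppose that each triple of $G$ has three distinct terms. A witness is then an injective assignment onto a clique, that is, a set of which any three distinct members, in any order, form a triple of $G$.

These two kinds of witnesses correspond to the constant and the injective mapping used in [ZVdBP16, Section 3.1]. ∎

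We say that $Q$ *respects* the frame $(C,W)$ if $X\subseteq W$ and the following hold for all graphs $G$ and $H$, every $\mu\in Q(G)$, and every witness $\nu$ in $H$.

**(W1)** If $\tau(G)\subseteq\tau(H)$, then $\nu|_S\in Q(H)$ for some $S\supseteq\mathrm{dom}(\mu)$.

**(W2)** If $\tau(G)=\tau(H)$ and $G$ is flat, then $\nu|_{\mathrm{dom}(\mu)}\in Q(H)$.

We can now state the main result.

**Theorem 4.** *Let $F\subseteq\{=,\neq,=_c,\neq_c\}$. A query is expressible in $\mathrm{SPARQL}(\mathrm{bound},F)$ if and only if it is $\mathrm{FO}(F)$-definable and respects some frame.*

**Example 5.** For Boolean queries, (W2) follows from (W1). In general it does not. Take $F=\{=\}$. Let $Q$ return all mappings $\{?x\}\to\mathrm{adom}(G)$, and also the empty mapping if $\mathrm{adom}(G)$ is a singleton. Then (W1) holds. But (W2) fails for $G=\{a\}^3$ and $H=\{a,b\}^3$, with distinct $a,b\notin C$. So $Q$ is not expressible. ∎

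The only-if direction of Theorem 4 follows from Lemma 2 and the next lemma. Its first half generalizes the canonical-graph argument of [ZVdBP16].

**Lemma 6.** *Let $P$ be a $\mathrm{SPARQL}(\mathrm{bound},F)$ pattern. Then $G\mapsto[\![P]\!]_G$ satisfies* (W1) *and* (W2) *for every frame that contains the constants and variables of $P$.*

*Proof.* We first prove (W1) by induction on $P$, for all $G$, $H$ and $\nu$ simultaneously.

If $P$ is a triple pattern, then $P\in\tau(G)\subseteq\tau(H)$, so $\nu$ satisfies it. The cases of UNION and SELECT are immediate. So is the case of AND, since restrictions of $\nu$ are compatible.

For $P_1\ \mathrm{FILTER}\ \gamma$, induction gives $\nu|_S\in[\![P_1]\!]_H$ with $S\supseteq\mathrm{dom}(\mu)$. As $\mu$ satisfies $\gamma$, the variables of $\gamma$ lie in $S$. This settles bound-constraints. If $\gamma$ is a comparison, then moreover $\gamma\in\tau(G)\subseteq\tau(H)$, so $\nu|_S$ satisfies it.

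For $P_1\ \mathrm{OPT}\ P_2$, an answer of $P_1\ \mathrm{AND}\ P_2$ is treated as above. Otherwise $\mu\in[\![P_1]\!]_G$, and induction gives $\nu|_S\in[\![P_1]\!]_H$ with $S\supseteq\mathrm{dom}(\mu)$. If $[\![P_2]\!]_H$ is empty, we are done. If not, induction for $P_2$, with $H$ in both roles, gives some $\nu|_T\in[\![P_2]\!]_H$. Then $\nu|_{S\cup T}\in[\![P]\!]_H$.

We prove (W2) by a second induction. The arguments above preserve domains exactly, except when $\mu\in[\![P_1]\!]_G$ is an unmatched answer of $P_1\ \mathrm{OPT}\ P_2$. In that case, extend $\mu$ to an assignment $\nu_0$ in $G$. It is a witness because $G$ is flat. If $[\![P_2]\!]_H$ were nonempty, (W1) applied from $H$ to $G$ would put a restriction of $\nu_0$ in $[\![P_2]\!]_G$. This restriction would be compatible with $\mu$, a contradiction. Hence $[\![P]\!]_H=[\![P_1]\!]_H$, and induction applies. ∎

### 3.2 Emulating negation

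Fix a frame $(C,W)$. A *copy* of $W$ is a set $Z$ of variables with a fixed bijection to $W$. Through this bijection we also speak of assignments and witnesses on $Z$. Throughout this subsection, mappings take values in $\mathrm{adom}(G)$.

The statement "$\zeta$ is a witness" will play the role of falsity. The next lemma expresses implications with this statement as their conclusion.

**Lemma 7.** *Let $N$ be a pattern all of whose answers have domain $Y$, and let $Z$ be a copy of $W$ disjoint from $Y$. Define*

$$\mathit{Imp}_{Y,Z}(N)=\mathit{All}_{Y\cup Z}\ \mathrm{AND}\ \operatorname*{AND}_{\alpha\in\mathrm{At}(C,Z)}\bigl(\mathit{All}_Y\ \mathrm{OPT}\ (N\ \mathrm{AND}\ [\alpha])\bigr).$$

*Its answers on $G$ are the mappings $\eta\cup\zeta$, with $\eta$ on $Y$ and $\zeta$ on $Z$, such that $\eta\notin[\![N]\!]_G$ or $\zeta$ is a witness.*

*Proof.* Every answer has domain $Y\cup Z$. A mapping $\eta\cup\zeta$ is an answer exactly when each conjunct returns one of its restrictions.

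Consider the conjunct for $\alpha$. If $\eta\notin[\![N]\!]_G$, or if $[\alpha]$ has no answer, it returns $\eta$ itself. Otherwise, its answers extending $\eta$ are the mappings $\eta\cup\beta$ with $\beta$ an answer of $[\alpha]$. Thus there is no condition on $\zeta$ when $\eta\notin[\![N]\!]_G$. When $\eta\in[\![N]\!]_G$, the condition is that $\zeta$ satisfy every atom of $\mathrm{At}(C,Z)$ that can be satisfied in $G$. ∎

In particular, $\mathit{Wit}_Z=\mathit{Imp}_{\emptyset,Z}(\mathit{True})$ returns exactly the witnesses on $Z$.

**Lemma 8.** *Let $\varphi$ be an $\mathrm{FO}(F)$ formula with free variables in $Y$, and let $Z$ be a copy of $W$ disjoint from $Y$. One can construct a $\mathrm{SPARQL}(F)$ pattern $\langle\varphi\rangle_{Y,Z}$ whose answers are the mappings $\eta\cup\zeta$, with $\eta$ on $Y$ and $\zeta$ on $Z$, such that $\eta$ satisfies $\varphi$ or $\zeta$ is a witness.*

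*Proof.* We proceed by induction, renaming quantified variables so that they are fresh:

$$\begin{aligned}
\langle\alpha\rangle_{Y,Z}&=\mathit{All}_{Y\cup Z}\ \mathrm{AND}\ ([\alpha]\ \mathrm{UNION}\ \mathit{Wit}_Z),\\
\langle\varphi\wedge\psi\rangle_{Y,Z}&=\langle\varphi\rangle_{Y,Z}\ \mathrm{AND}\ \langle\psi\rangle_{Y,Z},\\
\langle\varphi\vee\psi\rangle_{Y,Z}&=\langle\varphi\rangle_{Y,Z}\ \mathrm{UNION}\ \langle\psi\rangle_{Y,Z},\\
\langle\exists ?y\,\varphi\rangle_{Y,Z}&=\mathrm{SELECT}_{Y\cup Z}\,\langle\varphi\rangle_{Y\cup\{?y\},Z},\\
\langle\neg\varphi\rangle_{Y,Z}&=\mathrm{SELECT}_{Y\cup Z}\,\mathit{Imp}_{Y\cup Z',Z}\bigl(\langle\varphi\rangle_{Y,Z'}\bigr).
\end{aligned}$$

In the last line, $Z'$ is a fresh copy of $W$. The first four lines are correct by inspection, using $\mathrm{adom}(G)\neq\emptyset$ for the fourth.

By Lemma 7 and induction, the last pattern returns $\eta\cup\zeta$ exactly when one of the following holds:

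- $\zeta$ is a witness;
- $\eta$ falsifies $\varphi$, and some assignment on $Z'$ is not a witness.

If $G$ is not flat, this is the required condition. If $G$ is flat, every $\zeta$ is a witness, so both this condition and the required one always hold. ∎

On a graph without witnesses, the translation is exact. This already has a strong consequence.

**Corollary 9.**

1. *Every pattern is equivalent to a $\mathrm{SPARQL}(=,\neq_c)$ pattern on the graphs without a triple of the form $(a,a,a)$.*
2. *For each $k$, every pattern is equivalent to a $\mathrm{SPARQL}(\neq,\neq_c)$ pattern on the graphs with at least two terms and at most $k$ distinct predicates.*
3. *Every $\mathrm{SPARQL}(\neg\mathrm{bound})$ pattern is equivalent to a filter-free pattern on the graphs that contain no triple together with all its permutations.*

*Proof.* For the appropriate $F$, take defining formulas from Lemma 2, and form the UNION of the patterns $\mathrm{SELECT}_S\langle\varphi_S\rangle_{S,Z}$. It suffices to choose a frame for which the graphs in question have no witness. Any frame will do in cases 1 and 3. In case 2, take $|W|>k$: a witness would be injective, and each of its values would occur as a predicate. ∎

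### 3.3 Proof of the if direction

Let $Q$ be defined by $\mathrm{FO}(F)$ formulas $\varphi_S$, and suppose it respects $(C,W)$. On graphs with witnesses, Lemma 8 produces unwanted answers. We will turn these into answers that $Q$ is obliged to have.

Let $\Pi$ be the finite set of profiles of graphs that have a witness. For each $\pi\in\Pi$, choose a graph $H_\pi$ of profile $\pi$ with a witness $\nu_\pi$. Choose $H_\pi$ flat whenever there is a flat graph of profile $\pi$. Consider the family

$$\{S\subseteq X\mid \nu_\pi|_S\in Q(H_\pi)\}.$$

Let $D(\pi)$ be this whole family if $H_\pi$ is flat, and the set of its inclusion-maximal members otherwise.

**Lemma 10.** *Let $\pi\in\Pi$ and let $G$ be a graph.*

1. *If $\tau(G)=\pi$, $\nu$ is a witness in $G$, and $S\in D(\pi)$, then $\nu|_S\in Q(G)$.*
2. *If $\tau(G)\subseteq\pi$ and $\mu\in Q(G)$, then $\mathrm{dom}(\mu)$ is contained in a member of $D(\pi)$.*
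3. *If $\tau(G)=\pi$, $G$ is flat, and $\mu\in Q(G)$, then $\mathrm{dom}(\mu)\in D(\pi)$.*

*Proof.* If $H_\pi$ is flat, item 1 is (W2) applied from $H_\pi$ to $G$. Otherwise, (W1) gives $\nu|_{S'}\in Q(G)$ for some $S'\supseteq S$. Applying (W1) in the opposite direction gives $\nu_\pi|_{S''}\in Q(H_\pi)$ for some $S''\supseteq S'$. By maximality, $S=S'=S''$.

Item 2 is (W1) applied from $G$ to $H_\pi$. In item 3, $H_\pi$ is flat by its choice, and we apply (W2) from $G$ to $H_\pi$. ∎

We next build a pattern that returns exactly the answers guaranteed by item 1. There is one difficulty. The pattern

$$\mathit{Has}_\pi=\operatorname*{AND}_{\alpha\in\pi}\mathrm{SELECT}_\emptyset[\alpha]$$

tests whether $\pi\subseteq\tau(G)$, but we have no test for $\pi=\tau(G)$. We therefore let larger profiles overrule smaller ones through OPT.

For a given graph, write $\Omega_S$ for the set of restrictions to $S$ of its witnesses.

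**Lemma 11.** *There is a $\mathrm{SPARQL}(F)$ pattern $R$ that returns nothing on graphs without a witness, and returns $\bigcup_{S\in D(\tau(G))}\Omega_S$ on every graph $G$ with a witness.*

*Proof.* For $\pi\in\Pi$ and $S\in D(\pi)$, define by downward induction on $\pi$:

$$R_{\pi,S}=(\mathit{Has}_\pi\ \mathrm{AND}\ \mathrm{SELECT}_S\,\mathit{Wit}_W)\ \ \mathrm{OPT}\ \operatorname*{UNION}_{\substack{\pi\subsetneq\rho\in\Pi\\ S\subseteq T\in D(\rho)}}R_{\rho,T}.$$

On a graph without a witness, the left operand is empty. So let $G$ have a witness, and put $\sigma=\tau(G)$. We claim that

$$[\![R_{\pi,S}]\!]_G=\begin{cases}\emptyset&\text{if }\pi\not\subseteq\sigma,\\ \Omega_S&\text{if }\pi=\sigma,\\ \bigcup_{S\subseteq T\in D(\sigma)}\Omega_T&\text{if }\pi\subsetneq\sigma.\end{cases}$$

In the first case, $\mathit{Has}_\pi$ fails. In the other two, the left operand returns $\Omega_S$. In the second case, the right operand is empty by induction.

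In the third case, induction shows that the right operand returns $\Omega=\bigcup_{S\subseteq T\in D(\sigma)}\Omega_T$. Indeed, the terms with $\rho=\sigma$ supply all of $\Omega$, and the other terms supply subsets of it. At least one such $T$ exists, by Lemma 10(2) applied to the answer $\nu_\pi|_S$ on $H_\pi$ and the profile $\sigma$. Hence every member of $\Omega_S$ extends to a member of $\Omega$. Also, every member of $\Omega$ extends a member of $\Omega_S$. So the OPT returns $\Omega$, which proves the claim.

Now take for $R$ the UNION of all $R_{\pi,S}$. ∎

By Lemma 10(1), we always have $[\![R]\!]_G\subseteq Q(G)$. If $G$ is flat, then $[\![R]\!]_G=Q(G)$ by Lemma 10(3), because every answer extends to a witness.

It remains to supply the other answers on graphs that are not flat. Fix $S\subseteq X$. Say that $\pi\in\Pi$ *excludes* $S$ if no member of $D(\pi)$ contains $S$. Put

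$$\mathit{Guard}_S=\operatorname*{AND}_{\pi\text{ excludes }S}\ \ \operatorname*{UNION}_{\alpha\in\mathrm{At}(C,W)\setminus\pi}\mathrm{SELECT}_\emptyset[\alpha].$$

This Boolean pattern is true exactly when $\tau(G)$ is contained in no profile that excludes $S$. Let $R^S$ be $R$ filtered by $\mathrm{bound}(?x)$ for all $?x\in S$. With $Z$ a fresh copy of $W$, define

$$P_S=\mathrm{SELECT}_X\Bigl(\mathit{Guard}_S\ \mathrm{AND}\ \langle\varphi_S\rangle_{S,Z}\ \mathrm{AND}\ \bigl(\mathit{All}_Z\ \mathrm{OPT}\ (\mathit{Wit}_Z\ \mathrm{AND}\ R^S)\bigr)\Bigr).$$

We claim that $[\![P_S]\!]_G\subseteq Q(G)$ for every $G$. We also claim that, if $G$ is not flat, $P_S$ returns every member of $Q(G)$ with domain $S$.

If the guard is false, $P_S$ returns nothing. By Lemma 10(2), $Q(G)$ then has no member with domain $S$, so both claims hold.

Suppose the guard is true. We sort the answers of the pattern under $\mathrm{SELECT}_X$ by their restriction $\zeta$ to $Z$.

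- Suppose $\zeta$ is not a witness. The last conjunct returns $\zeta$ without extending it. The resulting answers are the $\mu\cup\zeta$ with $\mu\in Q(G)$ and $\mathrm{dom}(\mu)=S$.
- Suppose $\zeta$ is a witness. Then $\tau(G)\in\Pi$, and by the guard it does not exclude $S$. So $R^S$ has an answer. The last conjunct therefore returns the mappings $\zeta\cup\mu$ with $\mu\in[\![R^S]\!]_G$, and no others for this $\zeta$. Each such $\mu$ is defined on $S$, and the middle conjunct allows arbitrary values on $S$. The resulting answers are exactly these $\zeta\cup\mu$, and each $\mu$ belongs to $Q(G)$.

If $G$ is not flat, the first case occurs for some $\zeta$. This proves both claims. Consequently,

$$R\ \ \mathrm{UNION}\ \operatorname*{UNION}_{S\subseteq X}P_S \tag{$*$}$$

expresses $Q$, and Theorem 4 is proved. ∎

## 4 Deciding expressibility

The *expressibility problem for $F$* asks whether a given $\mathrm{SPARQL}(F^\pm)$ pattern is equivalent to some $\mathrm{SPARQL}(\mathrm{bound},F)$ pattern. For the two maximal decidable fragments, the input is thus an arbitrary pattern.

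**Theorem 12.** *The expressibility problem for $F$ is*

1. *decidable, if $F$ contains both $=$ and $\neq$;*
2. *$\Pi^0_1$-complete, if $F$ contains $=$ but not $\neq$;*
3. *$\Sigma^0_2$-complete, if $F$ does not contain $=$.*

The difference comes from the number of variables in the frame. With equalities, this number is irrelevant. Without them, it cannot be bounded computably. We first prove the upper bounds and then the lower bounds.

### 4.1 Upper bounds

**Lemma 13.** *Let $F$ contain $=$. Let $Q$ be defined by $\mathrm{FO}(F)$ formulas with constants in $C$, and let $(C,W)$ be a frame with $X\subseteq W$. Then $Q$ is expressible in $\mathrm{SPARQL}(\mathrm{bound},F)$ if and only if it respects $(C,W)$.*

*Proof.* The if direction is part of Theorem 4. Conversely, by Lemma 6, an expressible $Q$ respects a frame $(C',W')$ with $C'\supseteq C$ and $W'\supseteq W$.

We first replace $W'$ by $W$. Every atom has at most three variables, so it is a renaming of an atom over $W$. Inclusions between profiles are therefore unaffected. For both sets of variables, witnesses are constant assignments, and the same values give witnesses. For both, the flat graphs are those with a single term. So $Q$ respects $(C',W)$.

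Now let $G,H,\mu,\nu$ be an instance of (W1) or (W2) for $(C,W)$. Both $Q$ and the notions attached to $(C,W)$ are invariant under permutations of $U$ that preserve $I$, $B$ and $L$ and fix $C$ pointwise. So we may assume that no element of $C'\setminus C$ occurs in $G$ or $H$.

Consider an atom mentioning such an element. If it is a constant-nonequality, all assignments in both graphs satisfy it. Otherwise, none does. Hence witnesses, flatness and inclusions between the two profiles are the same for $(C,W)$ as for $(C',W)$. The required conclusion follows. ∎

Taking $C=\emptyset$ gives the criterion announced in the Introduction.

**Corollary 14.** *Let $F$ be $\{=\}$ or $\{=,\neq_c\}$. A first-order sentence without constants is expressible in $\mathrm{SPARQL}(\mathrm{bound},F)$ if and only if it is false on all graphs, or true on all graphs containing a triple of the form $(a,a,a)$.*

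*Proof.* The graphs with a witness are those containing such a triple, and their profile is all of $\mathrm{At}(\emptyset,W)$. So the stated condition is (W1). ∎

**Proposition 15.** *Let $F$ contain $=$. From a $\mathrm{SPARQL}(F^\pm)$ pattern $P$ of size $n$, one can compute in time $2^{n^{O(1)}}$ a $\mathrm{SPARQL}(\mathrm{bound},F)$ pattern $P^*$ such that, if $P$ is equivalent to any pattern of that fragment, then it is equivalent to $P^*$.*

*Proof.* Let $C$ be the set of constants of $P$, let $X=\mathrm{var}(P)$, and let $W$ be $X$ with three further variables. Let $P^*$ be the pattern $(*)$, whose definition makes sense whether or not the frame is respected. Correctness follows from Lemma 13 and Section 3.3.

To find $\Pi$ and the graphs $H_\pi$, suppose $H$ has a witness with constant value $a$. The subgraph of triples over $C\cup\{a\}$ has the same profile and the same witness, and it equals $H$ if $H$ is flat. If $a\notin C$, we can rename $a$ to a fixed IRI $a_0\notin C$. It thus suffices to inspect the $2^{O(n^3)}$ graphs over $C\cup\{a_0\}$. Evaluating $P$ on them yields the families $D(\pi)$ in exponential time.

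Put $m=|\mathrm{At}(C,W)|=O(n^3)$. The recursion defining $R$ has depth at most $m+1$ and branching at most $2^{m+n}$. In Lemma 8, only negation duplicates a subpattern, and it makes $m$ copies. By Lemma 2, the formulas $\varphi_S$ have size $2^{O(n^2)}$ and negation depth $O(n)$. Hence all of $(*)$ can be written down in time $2^{n^{O(1)}}$. ∎

The upper bounds of Theorem 12 now follow. Equivalence of two patterns is a $\Pi^0_1$ property, since evaluation is computable. So expressibility is always in $\Sigma^0_2$. If $F$ contains $=$, expressibility amounts to the equivalence of $P$ and $P^*$, and is in $\Pi^0_1$.

If $F$ contains both $=$ and $\neq$, only graphs $H$ with a single term have witnesses. For such $H$, the inclusion $\tau(G)\subseteq\tau(H)$ forces $G$ to have a single term too. Up to renaming outside $C$, there are finitely many such pairs. So the condition of Lemma 13 can be checked directly.

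### 4.2 Lower bounds

Both lower bounds use one encoding of finite structures as graphs.

**Lemma 16.** *Let $\psi$ be a first-order sentence with equality over binary relation symbols, having no one-element model. One can compute an $\mathrm{FO}(\emptyset)$ sentence $\theta$ without constants that has the following properties.*

1. *It is false on every graph that consists of one triple or contains a triple $(a,a,a)$.*
2. *If $\theta$ is true on $G$, then $\psi$ has a finite model. If moreover $G$ has a witness for a frame $(C,W)$, then $\psi$ has a finite model with at least $|W|$ elements.*
3. *Suppose $\psi$ has a model of finite size $N$, and let $C$ be a finite set of constants. Then $\theta$ is true on a graph $H$ such that:*
   - *no element of $C$ occurs in $H$;*
   - *no triple of $H$ has its subject equal to its predicate;*
   - *for some set $A$ of $N$ IRIs, $H$ contains all $(a,b,d)\in A^3$ with $a\neq b$.*

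*Proof.* Let $R_1,\dots,R_k$ be the relation symbols. Using parameters $?e_1,\dots,?e_k$, interpret

- the universe by $\delta(?x):=\exists ?y\,\exists ?z\,(?x,?y,?z)$;
- equality by $?x\approx{?y}:=\neg\exists ?z\,(?x,?y,?z)$;
- $R_i(?x,?y)$ by $(?x,?e_i,?y)$.

The sentence $\theta$ says that, for some values of the parameters, $\approx$ is an equivalence relation on $\delta$, it is a congruence for the interpreted relations on $\delta$, and the interpretation of $\psi$ holds. When $\theta$ is true, the quotient of $\delta$ by $\approx$ is a finite model of $\psi$.

On a graph with one triple, this quotient would have one element. A triple $(a,a,a)$ violates the reflexivity of $\approx$. This proves item 1.

Every triple pattern with three distinct variables from $W$ belongs to every profile. So a witness sends distinct variables to inequivalent elements of $\delta$. This proves item 2.

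For item 3, let the universe of the model be a set $A$ of IRIs outside $C$. Choose distinct IRIs $e_1,\dots,e_k$ outside $A\cup C$, and put

$$H=\{(a,b,d)\in A^3\mid a\neq b\}\ \cup\ \{(a,e_i,b)\mid 1\le i\le k,\ (a,b)\in R_i\}.$$

Since $N\geq2$, the formula $\delta$ defines $A$. On $A$, the relation $\approx$ is equality. With parameters $e_i$, the interpretation recovers the model. ∎

We reduce from two standard problems [Soa87]. The set of Turing machines that halt on no input is $\Pi^0_1$-complete. The set of those that halt on only finitely many inputs is $\Sigma^0_2$-complete. We may assume deterministic machines with a one-way infinite tape and unary input, which make more than $j$ steps on the input of length $j$.

For such a machine $M$, we use the tableau construction from the proof of Trakhtenbrot's theorem [Lib04, Section 9.1]. A linear order indexes both times and cells, and further binary relations record tape symbols and the state at the head. Let $\psi_M$ say that the first row is an initial configuration on some input, that each further row follows by a step of $M$, and that exactly the last row is halting.

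Then $\psi_M$ has a model of size $N$ exactly when $M$ halts on some input after $N-1$ steps. In particular, it has no one-element model. Its finite models have bounded size exactly when $M$ halts on finitely many inputs. Let $\theta_M$ be the sentence that Lemma 16 gives for $\psi_M$. By Lemma 2, we can compute $\mathrm{SPARQL}(\neg\mathrm{bound})$ patterns for $\theta_M$ and $\neg\theta_M$.

*Hardness in Theorem 12(2).* We show that $\theta_M$ is expressible if and only if $M$ halts on no input. If $M$ never halts, then $\theta_M$ is expressed by $\mathit{False}$.

Otherwise, consider any frame $(C,W)$, and take $H$ from Lemma 16(3). Add a triple $(a,a,a)$ with $a\notin C$, obtaining $H'$. The profile of $H'$ contains only triple patterns without constants, equalities, and possibly constant-nonequalities. So the constant assignment with value $a$ is a witness. Now $\tau(H)\subseteq\tau(H')$, and $\theta_M$ is true on $H$ but false on $H'$. This violates (W1).

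*Hardness in Theorem 12(3).* We show that $\neg\theta_M$ is expressible if and only if the finite models of $\psi_M$ have bounded size. If they do, choose a frame with $|W|$ above the bound. By Lemma 16(2), $\neg\theta_M$ is true on every graph with a witness. So it respects the frame, and Theorem 4 applies.

Otherwise, consider any frame $(C,W)$, and take $H$ and $A$ from Lemma 16(3) with $N\geq|W|$. The profile of $H$ contains at most nonequalities, constant-nonequalities, and triple patterns without constants whose first two variables differ. Any injection $W\to A$ satisfies all of these, so it is a witness. Let $G$ consist of one triple of $H$. Then $\tau(G)\subseteq\tau(H)$, and $\neg\theta_M$ is true on $G$ but false on $H$. This violates (W1), and completes the proof of Theorem 12. ∎

It follows that Proposition 15 has no analogue without equalities. The step from the degree of a decision problem to a succinctness gap follows Hartmanis [Har83].

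**Corollary 17.** *Suppose $F$ does not contain $=$. There is no computable function $f$ such that every Boolean $\mathrm{SPARQL}(=)$ pattern of size $n$ that has a $\mathrm{SPARQL}(\mathrm{bound},F)$ equivalent has one of size at most $f(n)$.*

*Proof.* The sentence $\neg\theta_M$ is true on all graphs containing a triple $(a,a,a)$. By Corollary 14, Proposition 15 and Lemma 1, we can compute a $\mathrm{SPARQL}(=)$ pattern $P_M$ expressing it.

Suppose $f$ exists. Then $M$ halts on finitely many inputs exactly when $P_M$ is equivalent to a $\mathrm{SPARQL}(\mathrm{bound},F)$ pattern of size at most $f(|P_M|)$. Since $\neg\theta_M$ is a sentence without constants, candidates need only be considered up to renaming of variables, IRIs and literals. They then form a finite, computable list. A finite disjunction of $\Pi^0_1$ conditions is $\Pi^0_1$. So a $\Sigma^0_2$-complete set would be in $\Pi^0_1$, which is impossible. ∎

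Thus, for queries expressible in both maximal decidable fragments, translation costs at most an exponential in one direction and has no computable bound in the other.

## 5 Comparing the fragments

Call a set $E$ of kinds *closed* if it obeys three rules:

1. it contains $\mathrm{bound}$;
2. if it contains $\neg\mathrm{bound}$, then it contains the negation of each of its kinds;
3. if it contains $=$, $\neq$ and $\neq_c$, then it contains $\neg\mathrm{bound}$.

Write $\overline E$ for the least closed superset of $E$. There are 14 closed sets without $\neg\mathrm{bound}$ and 4 with it.

**Theorem 18.** *Every query expressible in $\mathrm{SPARQL}(E')$ is expressible in $\mathrm{SPARQL}(E)$ if and only if $E'\subseteq\overline E$. In particular, the 64 fragments have exactly 18 distinct expressive powers.*

*Proof.* For the if direction, we check that applying a rule adds no power. Rules 1 and 2 are covered by Lemmas 1 and 2.

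For rule 3, let $F\supseteq\{=,\neq,\neq_c\}$, and let $Q$ be defined by $\mathrm{FO}(F)$ formulas with constants in $C$. As seen in Section 4.1, conditions (W1) and (W2) concern only graphs $G=\{a\}^3$ and $H=\{b\}^3$ with $\tau(G)\subseteq\tau(H)$. Suppose $a\neq b$. Then $a\notin C$, because of the atom $(a,a,a)$, and $b\notin C$, because of the atom $?x\neq b$. So $G$ and $H$ are equal, or differ by a renaming that fixes $C$. Both conditions follow, and Theorem 4 applies.

For the only-if direction, let $E$ be closed and let $\kappa\notin E$. We give a query expressible in $\mathrm{SPARQL}(\kappa)$ but not in $\mathrm{SPARQL}(E)$. Fix an IRI $c$. When $\kappa$ is a comparison kind, we use the query $[\alpha]$, where $\alpha$ is the corresponding one of $?x={?y}$, $?x\neq{?y}$, $?x=c$ and $?x\neq c$. Lemma 2 yields two observations.

- (A) If $E$ contains neither $=$ nor $\neq$, it expresses neither of the first two queries. On $\{a,b\}^3$, with $a,b$ not among the constants of a formula, the truth of that formula does not depend on the values of its variables.
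- (B) If $E$ contains neither $=_c$ nor $\neq_c$, it expresses neither of the last two queries. On $\{a,c\}^3$, truth is invariant under exchanging the values $a$ and $c$.

If $\neg\mathrm{bound}\in E$, these observations cover every missing $\kappa$, by rule 2.

So assume $\neg\mathrm{bound}\notin E$. Take any frame $(C,W)$, and a set $A$ of $|W|$ IRIs outside $C\cup\{c\}$, with distinct $a,b,d\in A$. When $E$ lacks $=$ or $\neq$, let $\nu_A:W\to A$ be injective if $E$ lacks $=$, and constant otherwise. In each row below, $\tau(G)\subseteq\tau(H)$, the query has an answer on $G$, and $\nu$ is a witness in $H$ none of whose restrictions is an answer on $H$. Each row thus violates (W1).

| $\kappa$ | further assumption | query | $G$ | $H$ | $\nu$ |
|---|---|---|---|---|---|
| $=$ | none | $[?x={?y}]$ | $A^3$ | $A^3$ | $\nu_A$ |
| $\neq$ | none | $[?x\neq{?y}]$ | $\{a,b\}^3$ | $\{a\}^3$ | constant |
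| $\neq_c$ | none | $[?x\neq c]$ | $\{a\}^3$ | $\{c\}^3$ | constant |
| $=_c$ | $E$ lacks $=$ or $\neq$ | $[?x=c]$ | $(A\cup\{c\})^3$ | $(A\cup\{c\})^3$ | $\nu_A$ |
| $\neg\mathrm{bound}$ | $E$ lacks $=$ or $\neq$ | $\neg\exists ?x\,(?x,?x,?x)$ | $\{(a,b,d)\}$ | $A^3$ | $\nu_A$ |
| $\neg\mathrm{bound}$ | $E$ lacks $\neq_c$ | $\neg(c,c,c)$ | $\{a\}^3$ | $\{c\}^3$ | constant |

By rule 3, $E$ lacks one of $=$, $\neq$ and $\neq_c$. So the only case missing from the table is that $\kappa$ is $=_c$ and $E$ lacks $\neq_c$. This case is covered by (B). ∎

In particular, undecidable satisfiability does not imply that a fragment can dispense with $\neg\mathrm{bound}$. Neither $\mathrm{SPARQL}(=_c)$ nor $\mathrm{SPARQL}(=,\neq)$ subsumes $\mathrm{SPARQL}(\neg\mathrm{bound})$.

## 6 Extension to other filter conditions

Real SPARQL has many more tests, such as order comparisons and regular expression matching. Let $F$ be any family of relations on $U$. Treat each as a constraint that holds when all its variables are bound and their values are in the relation. Let a frame also specify a finite subfamily of $F$, from which its atoms are drawn.

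Theorem 4 then holds with the same proof. The translation from patterns to formulas, and Lemmas 6, 7, 8, 10 and 11, use only two facts about comparisons: their truth depends solely on the values of their variables, and a frame has finitely many atoms. The results of Sections 4 and 5 do depend on the particular comparisons, and we make no claim about them in this generality.

## 7 Conclusion

The fragments of SPARQL with decidable satisfiability are weak only in the presence of witnesses. On graphs without witnesses they have the full power of first-order logic over their atoms, and conditions (W1) and (W2) describe everything they lose elsewhere. Equalities collapse a witness to a single term, which makes rewriting effective. Without equalities, a witness may have to be a clique whose size has no computable bound.

Our constructions rely on projection to hide auxiliary variables, and they do not preserve multiplicities. The corresponding questions for SELECT-free patterns and for bag semantics remain open.

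## Appendix

*Proof of Lemma 1.* We remove bound-constraints from the inside out. For a pattern $P$ without them, we define a pattern $P^x$, also without them, that is equivalent to $P\ \mathrm{FILTER}\ \mathrm{bound}(?x)$.

- For a triple pattern $t$, let $t^x$ be $t$ if $?x$ occurs in $t$, and $\mathit{False}$ otherwise.
- $(P_1\ \mathrm{UNION}\ P_2)^x=P_1^x\ \mathrm{UNION}\ P_2^x$.
- $(P_1\ \mathrm{AND}\ P_2)^x=(P_1^x\ \mathrm{AND}\ P_2)\ \mathrm{UNION}\ (P_1\ \mathrm{AND}\ P_2^x)$.
- $(P_1\ \mathrm{OPT}\ P_2)^x=(P_1^x\ \mathrm{OPT}\ P_2)\ \mathrm{UNION}\ (P_1\ \mathrm{AND}\ P_2^x)$.
- $(P_1\ \mathrm{FILTER}\ \gamma)^x=P_1^x\ \mathrm{FILTER}\ \gamma$.
- $(\mathrm{SELECT}_S\,P_1)^x$ is $\mathrm{SELECT}_S\,P_1^x$ if $?x\in S$, and $\mathit{False}$ otherwise.

Correctness follows by induction, since a union of two mappings is defined on $?x$ exactly when one of them is. ∎

*Proof of Lemma 2.* For a formula with free variables in $Y$, we build a pattern returning its satisfying mappings $Y\to\mathrm{adom}(G)$. An atom $\alpha$ becomes $[\alpha]\ \mathrm{AND}\ \mathit{All}_Y$. Conjunction, disjunction and existential quantification become AND, UNION and SELECT. If $P$ translates $\varphi$, then $\neg\varphi$ becomes

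$$\bigl(\mathit{All}_Y\ \mathrm{OPT}\ (P\ \mathrm{AND}\ \mathit{All}_{\{?u\}})\bigr)\ \mathrm{FILTER}\ \neg\mathrm{bound}(?u),$$

with $?u$ fresh. The UNION of the translations of the $\varphi_S$, each with $Y=S$, expresses the query in $\mathrm{SPARQL}(\neg\mathrm{bound},F)$.

Conversely, take a $\mathrm{SPARQL}(F^\pm)$ pattern of size $n$, and let $S$, $S_1$, $S_2$ and $T$ range over sets of its variables. We define $\varphi_S$ for each subpattern. Superscripts refer to the operands.

- For a triple pattern $t$, take $t$ if $S=\mathrm{var}(t)$, and *false* otherwise.
- For UNION, take $\varphi^1_S\vee\varphi^2_S$.
- For AND, take $\bigvee_{S_1\cup S_2=S}(\varphi^1_{S_1}\wedge\varphi^2_{S_2})$.
- For OPT, take the disjunction of the formula for AND with $\varphi^1_S\wedge\neg\bigvee_T\exists(T\setminus S)\,\varphi^2_T$.
- For $\mathrm{SELECT}_Y$, take $\bigvee_{T\cap Y=S}\exists(T\setminus S)\,\varphi^1_T$, an empty disjunction being *false*.
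- For a filter $\gamma$, take $\varphi^1_S\wedge\gamma_S$. If $\gamma$ is a possibly negated bound-constraint, mentions a variable outside $S$, or has the form $?x={?x}$, then $S$ determines its truth value, and $\gamma_S$ is that value. Otherwise, $\gamma_S$ is $\gamma$ written as an atom or a negated atom.

These clauses restate the semantics. Each multiplies the size by at most $2^{O(n)}$ and adds at most a constant to the negation depth, which gives the stated bounds. ∎
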